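# On Learning Max-Plus Ranking Functions for Heuristic Search: Exact Algorithms and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear ranking function to a given beam width is NP-hard, so heuristics are normally trained on surrogate losses. We ask which heuristics can be fitted to a search budget exactly, given search trees labeled with one solution path each. For heuristics that combine lookup tables by a fixed rule over a finite set of values, we give a complete answer. Fitting the tables to budgets on the last iteration of IDA\*, or to a beam width at depth one, takes polynomial time if the rule is a maximum of one-argument functions. It is NP-complete for every other rule.

The positive side extends to *max-plus* ranking functions, max_j (w_j + f_j(v)), on exponentially large trees. For polynomially bounded integer features, one polynomial-time algorithm meets any feasible IDA\* budgets and comes within a factor d, the solution depth, of any feasible best-first budgets. The factor d is optimal unless P = NP. The algorithm also succeeds at beam width b whenever some weight vector ranks each target among the best b nodes of its level. With features written in binary and explicit trees, exact IDA\* fitting is equivalent to solving mean payoff games. Finally, we prove mistake and generalization bounds for realizable data that do not depend on the budget or beam width.

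## 1. Introduction

A heuristic is useful if it lets a search procedure reach a solution within its limits on time and memory. Given solved problems, it is natural to ask for a heuristic under which those solutions would have been found within a specified budget.

Xu and Fern (2007) formalized this as the consistency problem for beam search with linear ranking functions. They showed that it is a linear program for greedy search with one target path, and NP-complete for general beam widths even at depth one. They also analyzed a variant of the LaSO perceptron of Daumé III and Marcu (2005) on ambiguous data, where up to b′ nodes per level may outrank the target. Their guarantee needs a beam wider than (1 + δ₂/δ₁)b′, where the margin ratio δ₂/δ₁ can be arbitrarily large.

Later work has mostly replaced the budget by a more convenient objective. Examples are perceptron updates on violations (Huang et al., 2012), surrogate losses on beams (Negrinho et al., 2018), pairwise ranking losses (Chrestien et al., 2023), and a convex upper bound on node expansions (Orseau et al., 2023). Sakaue and Oki (2022) bound the number of examples needed to tune a table of heuristic values, which is a separate matter from the cost of tuning it.

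This paper keeps the budget and asks which ranking functions can be fitted to it. Search practice offers two standard ways to combine heuristics: adding them and taking their maximum (Holte et al., 2006). We show that the maximum can be fitted efficiently, and that among fixed finite rules for combining tables nothing else can, unless P = NP.

The reason for the positive result is short. A target survives against a set of competitors when it beats the *worst* of them. For linear functions this is a disjunction, and LaSO replaces the worst competitor by the average one. For max-plus functions, the worst cost in a set is exactly the cost of its coordinatewise maximum feature vector, so no replacement is needed. Budgets for IDA\* are also conjunctions of such conditions, and so are budgets for best-first search up to a factor of d.

Our tools come from other areas. Constraints closed under maximum were shown tractable by Jeavons and Cooper (1995). Our update is the value iteration used for max-atom systems and energy games (Bezem et al., 2008; Brim et al., 2011). Max-plus inequalities are known to be equivalent to mean payoff games (Möhring et al., 2004; Akian et al., 2012), and max-plus classifiers were studied by Gärtner and Jaggi (2008). Our contributions are the reduction of search budgets to such constraints, the dichotomy, and the matching bounds.

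The results concern one target path per instance and a separate budget for each instance. They do not minimize average effort, and they do not give an efficient learner for general linear ranking functions.

## 2. Problem Setup

A *search space* is a finite rooted tree. Nodes have descriptions of polynomial size, from which their children and features can be computed in polynomial time. The tree may therefore be exponentially large. We call it *explicit* if the input lists all of its nodes.

A *training instance* is a search space with a *target path* p₀, …, p_d from the root to a leaf. All other nodes are *non-targets*. A ranking function h gives each node a cost, and lower costs are preferred. The root is always expanded, so its cost plays no role. A target loses any tie with a non-target. Other ties are broken by an order supplied with the instance.

**Definition 1 (Max-Plus Ranking Function).** Each node v has features f₁(v), …, f_m(v) in [0, R] ∪ {−∞}, at least one of them finite. A weight vector w ∈ ℝ^m defines

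h_w(v) = max_j (w_j + f_j(v)).

For example, let v have path cost g(v) and look up one entry in each of several tables, as with pattern databases. Give every entry a weight, and set f_j(v) = g(v) if v looks up entry j and −∞ otherwise. Then h_w is the A\* priority, g plus the largest table value. Using 0 in place of g(v) gives greedy best-first search.

We consider three search procedures.

*Beam search* of width b expands its current beam and keeps the b best children. We say that h is *consistent* if p_i is in the beam at every depth i. We say that h is *level-consistent* if, for every i, at most b − 1 non-targets of depth i have cost at most h(p_i). Level consistency implies consistency, and the two agree when d = 1. It is the analogue of Xu and Fern's assumption for ambiguous data, with b′ = b − 1 and no bound on δ₂.

*IDA\** (Korf, 1985) repeatedly explores the nodes reachable through costs no larger than an increasing bound. It can first follow the whole target path when the bound is max_{i≥1} h(p_i). The nodes reachable under that bound form the *contour*. The *contour waste* is the number of non-targets in it, that is, the number visited by that iteration when it runs to completion.

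*Best-first search* repeatedly expands the best open node. Its *waste* is the number of non-targets expanded before p_d is selected.

**Definition 2 (Consistency Problems).** Each training instance carries its own width b or budget k, written in unary. *Beam consistency* and *level consistency* ask for one ranking function with the corresponding property on all instances. *Contour consistency* asks for one whose contour waste is within every budget.

Budgets can also express solution quality. To keep an undesirable goal node out of the contour, attach k copies of it as its children.

## 3. Computational Complexity

We first express all three objectives in a common form.

**Definition 3 (Cut).** A *cut* is a pair (p, Q) of a target p and a nonempty set Q of non-targets. A ranking function *satisfies* it if h(p) < max_{q∈Q} h(q). It does so *with margin* γ if h(p) + γ ≤ max_{q∈Q} h(q).

Say that Q *hangs from* a set P if the parent of every member of Q lies in P ∪ Q. An instance has three families of cuts (p_i, Q), for 1 ≤ i ≤ d:

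- *level cuts*, where Q consists of b nodes of depth i;
- *contour cuts*, where |Q| = k + 1 and Q hangs from the target path;
- *best-first cuts*, where |Q| = k + 1 and Q hangs from {p₀, …, p_{i−1}}.

**Lemma 1.** *For every ranking function h:*

*(a) h satisfies all level cuts if and only if it is level-consistent. A failed beam search exhibits a violated level cut.*

*(b) h satisfies all contour cuts if and only if its contour waste is at most k.*

*(c) If the best-first waste is at most k, then h satisfies all best-first cuts. If h satisfies all best-first cuts, then the waste is at most dk.*

*If h is computable in polynomial time, then in (b) and (c) a violated cut can be found in polynomial time whenever one exists.*

*Proof.* (a) The equivalence restates the definition. If p_i is the first target to be pruned, the beam at depth i consists of b non-targets of cost at most h(p_i).

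(b) If a contour cut (p_i, Q) is violated, then Q lies in the contour. Conversely, suppose that the contour waste exceeds k. Explore the contour depth-first and stop after k + 1 non-targets. They form a violated cut with the costliest of p₁, …, p_d.

(c) We describe expansions by path maxima, following Dechter and Pearl (1985). The *branch* of a non-target v is the set of non-targets on the path to v, including v. Let Z_i contain those v whose last target ancestor precedes p_i and whose branch has all costs at most h(p_i). As in (b), the best-first cuts for p_i all hold if and only if |Z_i| ≤ k, and a truncated depth-first search tests this.

It remains to show that the wasted nodes are exactly Z₁ ∪ … ∪ Z_d. Suppose that v ∈ Z_i is unexpanded when p_i is selected. Then the first unexpanded node of its branch is open and is preferred to p_i, a contradiction.

Conversely, let v be wasted, with last target ancestor p_a. Each node of its branch was expanded while some p_i with i > a was open, and so costs at most h(p_i). Hence v ∈ Z_i for the costliest p_i with i > a. □

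For γ > 0, put

M = (R/γ + 1) · m(m − 1)/2.

**Lemma 2.** *Consider any set of cuts.*

*(a) If some weight vector satisfies them with margin γ, then so does some u ≤ 0 with ‖u‖₁ ≤ γM.*

*(b) If R and the finite features are integers and some real weight vector satisfies the cuts, then such a u exists for γ = 1/m, with all coordinates multiples of 1/m.*

*Proof.* (a) A cut holds with margin γ exactly when, for each j with f_j(p) finite, there are q ∈ Q and i with

w_j + f_j(p) + γ ≤ w_i + f_i(q).

Sort the weights. If two consecutive values differ by more than R + γ, shift the upper group down until they differ by exactly R + γ. Every true inequality of the displayed form stays true. Indeed, it is unchanged if i and j lie in the same group, it holds if only i lies in the upper group, and it was false if only j does.

Close all such gaps and translate so that the largest weight is 0. The ℓ-th largest weight is then at least −(ℓ − 1)(R + γ). Summing gives the bound.

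(b) Replace the fractional part of each weight by 1/m times the number of distinct smaller fractional parts. This preserves every comparison between w_i + a and w_j + a′ for integers a and a′. All costs become multiples of 1/m, so the cuts hold with margin 1/m. The shifts in (a) keep the weights multiples of 1/m. □

Figure 1 gives the algorithm. It uses any one of the three families of cuts. For level cuts, it looks for a violation by running beam search.

```
MaxFit(training set, γ)
  w ← 0
  while the procedure of Lemma 1 finds a violated cut (p, Q)
      τ ← max of h_w(q) over q in Q
      for every j with f_j(p) finite
          w_j ← min(w_j, τ − γ − f_j(p))
      if ‖w‖₁ > γM then return "infeasible"
  return w
```

*Figure 1.* Fitting a max-plus ranking function.

The next lemma shows that at most m cuts justify the current weights, however many updates have occurred. It is a form of the positional certificates known for max-plus inequalities (Allamigeon et al., 2011).

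**Lemma 3.** *Every update increases ‖w‖₁ by at least γ. At any time, let C contain, for each weight that has changed, the cut that changed it last. Then every u ≤ 0 that satisfies C with margin γ has u ≤ w.*

*Proof.* Weights start at 0 and never increase. A violated cut has w_j + f_j(p) ≥ τ for some j, and that weight drops by at least γ.

For the second claim, suppose that Δ = max_j (u_j − w_j) is positive, and let J be the set of maximizers. Each j ∈ J has w_j < u_j ≤ 0, so its weight has changed. Choose j ∈ J whose last change was earliest. Let (p, Q) and τ belong to that update, and let w′ be the weight vector just before it. Thus w_j = τ − γ − f_j(p).

Each i ∈ J is lowered at that update or later, so u_i − w′_i < u_i − w_i = Δ. Each i ∉ J has u_i − w′_i ≤ u_i − w_i < Δ. Hence h_u(q) < h_{w′}(q) + Δ for every node q, and

u_j + f_j(p) + γ ≤ max_{q∈Q} h_u(q) < τ + Δ.

This gives u_j − w_j < Δ, a contradiction. □

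**Theorem 1.** *Let the finite features lie in {0, …, R}, and take γ = 1/m. MaxFit runs in time polynomial in R and the input size, with the following guarantees.*

*(a) With contour cuts, it returns weights that meet every budget if any real weight vector does. Otherwise it reports infeasibility.*

*(b) With best-first cuts, if some weight vector has waste within the budget k of each instance, it returns one with waste at most dk on each.*

*(c) With level cuts, if some weight vector is level-consistent, it returns one that is consistent at the same widths. In particular, it decides beam consistency when d = 1.*

*Proof.* By Lemma 3 there are at most M + 1 updates, and M = (mR + 1)m(m − 1)/2. Each takes polynomial time by Lemma 1, since the weights remain polynomially bounded multiples of 1/m.

Suppose that the chosen family of cuts can be satisfied, and take u from Lemma 2(b). Lemma 3 gives u ≤ w ≤ 0 throughout, so ‖w‖₁ ≤ γM. The algorithm therefore stops only when it finds no violated cut. All three claims now follow from Lemma 1. □

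Trying k = 0, 1, 2, … in part (a) finds weights that minimize the largest contour waste on the training set, in time polynomial in that optimum, R and the input size.

We next ask which other ways of combining heuristics admit such an algorithm. A *rule* is any function Φ: D^r → ℚ, where D is a finite set. Each node looks up one entry in each of r tables, and its cost is Φ of the r values. The input lists the m entries and specifies the lookups. The learner chooses a value in D for each entry.

Call Φ a *maximum rule* if Φ(x) = max_i φ_i(x_i) for some functions φ_i: D → ℚ.

**Theorem 2 (Dichotomy).** *Fix a rule Φ.*

*(a) If Φ is a maximum rule, all three guarantees of Theorem 1, with tables in place of weight vectors, can be achieved in polynomial time.*

*(b) Otherwise, beam consistency is NP-complete with d = 1 and b = 3, and contour consistency is NP-complete with k = 2. Moreover, for both contour and best-first waste, and for N given in binary, it is NP-hard to distinguish two cases: some tables have waste at most 2 on every instance, or all tables have waste at least N on some instance.*

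*Proof.* (a) Regard the entries of table i as taking values in the finite set φ_i(D), and start each at its largest value. Given a violated cut (p, Q), let τ be the largest cost in Q. Move each entry looked up by p whose value is at least τ to its next smaller value. If there is no smaller value, report infeasibility.

By induction, every solution lies entrywise below the current tables. Indeed, such a solution gives all of Q cost at most τ, so it gives every entry of p a value below τ. Each update lowers at least one entry, so there are at most m|D| updates. Lemma 1 gives the guarantees.

(b) Membership in NP follows by guessing the tables and running the searches, truncated as in Lemma 1. For hardness we reduce 3-SAT to systems of *requirements* of the form

h(p) < max{h(q₁), h(q₂), h(q₃)},  (1)

where the q's may repeat. Step 3 below adapts the standard way of simulating constants in constraint satisfaction (Bulatov et al., 2005). Step 4 is related to the independence property of Cohen et al. (2000).

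*Step 1: a sublevel set that is not a product.* Let λ₁ < … < λ_s be the values of Φ. Suppose that every set {x : Φ(x) ≤ λ_t} is the product of its r projections, and define φ_i(a) = min{Φ(x) : x_i = a}. For any x, put λ = max_i φ_i(x_i), so that λ ≤ Φ(x). Each x_i lies in the i-th projection of {Φ ≤ λ}, so also Φ(x) ≤ λ. Then Φ would be a maximum rule.

Hence some L = {x : Φ(x) ≤ λ_t} is not a product, and necessarily t < s. Call a node *low* if its tuple of values lies in L, and *high* otherwise.

There is a coordinate i with the following property, where (a, y) denotes the tuple with a in coordinate i and y in the others:

some (a, y) ∉ L has (a, y′) ∈ L and (a′, y) ∈ L for some y′ and a′.  (2)

Otherwise we could start in L and change one coordinate at a time to reach every point of the product of the projections without leaving L.

*Step 2: a scale.* Create nodes c₁, …, c_s, each with its own entries, and require h(c₁) < … < h(c_s). This forces h(c_j) = λ_j. We can now require a node v to be low by writing h(v) < h(c_{t+1}). We can require one of three nodes to be high by using (1) with p = c_t.

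*Step 3: constants.* In each table, create an *anchor* entry for each a ∈ D. For every x ∈ D^r, require the node that looks up the anchors for x to be low if x ∈ L, and high otherwise. Giving each anchor its own value satisfies these requirements.

We claim that any solution can be changed into one of this kind, without affecting the scale or changing which nodes are low. Call two values *equivalent in coordinate j* if exchanging them there never affects membership in L. Let σ_j(a) be the value that the solution gives to anchor a of table j. Then x ∈ L if and only if σ(x) ∈ L. So σ_j sends inequivalent values to inequivalent values. Since D is finite, the image of σ_j meets every equivalence class.

Give each anchor its own value. For each other entry of table j outside the scale, replace its value z by some a with σ_j(a) equivalent to z. Outside the scale, a node with old tuple z and new tuple x has σ(x) equivalent to z in every coordinate. Thus x ∈ L if and only if z ∈ L, which proves the claim.

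*Step 4: a Boolean variable.* Create one new entry per table, and require the node that looks up all of them to be low. The possible *states* of this gadget are the tuples in L. A *probe* is a node that, in each table, looks up either the gadget's entry or an anchor. Let P be the set of probes that are high in at least one state.

No state makes all of P high. To see this, suppose that (a\*, y\*) ∈ L does, and take a, y, a′, y′ from (2).

- The probe that uses anchor a in coordinate i and the gadget elsewhere is high in state (a′, y). It therefore belongs to P, which gives (a, y\*) ∉ L.
- The probe that uses the gadget in coordinate i and the anchors for y\* elsewhere is then high in state (a, y′). It also belongs to P, which gives (a\*, y\*) ∉ L, a contradiction.

Choose a minimal subset of P that no state makes entirely high. It has at least two members. Select two of them, q and q′, and require the others to be high. By minimality, some remaining state makes q high and some makes q′ high. None makes both high.

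*Step 5: the formula.* Use one gadget per variable, with q and q′ standing for its two literals. For each clause, require one of its three probes to be high. By Steps 3 and 4, the requirements can be met if and only if the formula is satisfiable. All gadgets depend only on Φ, so the reduction is polynomial.

*Step 6: the search spaces.* Turn each requirement (1) into an instance whose target p is a child of the root. For beam search, make q₁, q₂, q₃ its siblings and take b = 3. The target survives exactly when (1) holds.

For the other procedures, hang the chain q₁, q₂, q₃ from the root. Below q₃, attach a complete binary tree of at least N nodes, all with the same lookups as p. If (1) holds, at most q₁ and q₂ are wasted. If it fails, the whole binary tree is wasted. □

The hardness in (b) also holds for linear ranking functions with real weights. Give each literal ℓ two weights α_ℓ and β_ℓ. For every literal ℓ and every clause, require α_ℓ + β_{¬ℓ} to be smaller than α_x + β_x for some literal x of the clause. A satisfying assignment gives a solution, with weight 1 on true literals and 0 on false ones. Conversely, let τ be the largest α_ℓ + β_{¬ℓ}. Every clause has a literal x with α_x + β_x > τ. Complementary literals cannot both have this property, because their four weights sum to at most 2τ. Step 6 then applies.

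Theorem 2(b) concerns finding tables for the given rule. For fixed r, one can instead merge the tables into a single table with at most m^r entries and apply Theorem 1, at the price of a much larger model.

The running time in Theorem 1 is polynomial in R rather than in log R. We now identify the obstacle to improving it, using the following known result.

**Fact** (Möhring et al., 2004; Zwick & Paterson, 1996; see also Akian et al., 2012). *Consider finite systems of inequalities z ≤ max(x, y) + c, where x, y, z are variables, not necessarily distinct, and the integers c are written in binary. Deciding whether such a system has an integer solution is polynomial-time equivalent to deciding the winner of a mean payoff game, and lies in NP ∩ coNP.*

**Theorem 3.** *Let the finite features be integers written in binary.*

*(a) For explicit trees, contour consistency and level consistency of max-plus functions are each polynomial-time equivalent to solving mean payoff games. This holds even with d = 1, three children, one finite feature per node, and k = 1 or b = 2.*

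*(b) For arbitrary search spaces, contour consistency lies in NP ∩ coNP.*

*Proof.* (a) Multiply the features by m. By Lemma 2(b), it suffices to look for integer weights with margin 1.

Each target with at least one cut must beat a single cutoff. For level cuts, the cutoff is the b-th smallest non-target cost at its depth. For contour cuts, it is the (k + 1)-th smallest, over non-targets v, of the largest cost on the branch of v. A sorting network computes these cutoffs from w by a polynomial-size circuit whose gates are min, max and addition of a constant.

Introduce a variable for each gate, constrained to be at most the gate's operation on its input variables. A min gate needs two inequalities of the form in the Fact, and any other gate needs one. By monotonicity, each variable is at most the true value of its gate, and equality is attainable. Finally, for each finite f_j(p), require w_j + f_j(p) + 1 to be at most the variable for the cutoff of p. This reduces both problems to the Fact.

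Conversely, take a system on m variables. For each inequality z ≤ max(x, y) + c, create a root with three leaves. The target has cost w_z + K, and the others have costs w_x + K + mc + 1 and w_y + K + mc + 1. Here K is an integer that makes all features nonnegative. With b = 2 or k = 1, the instance requires exactly

w_z < max(w_x, w_y) + mc + 1.

An integer solution of the system, multiplied by m, satisfies these conditions. Given real weights that satisfy them, keep in each inequality a variable that attains the maximum. This leaves a system of difference constraints z ≤ x + c. Summing the strict inequalities around a simple cycle gives 0 < m∑c + m, so ∑c ≥ 0. With no negative cycle, the difference constraints have an integer solution, and it solves the original system.

(b) Lemma 2(b) supplies short weights for a positive instance, and Lemma 1 checks them. On a negative instance, MaxFit eventually reaches ‖w‖₁ > γM. By Lemmas 2 and 3, the set C of at most m cuts is then unsatisfiable. A certificate lists C, whose membership in the family of contour cuts is easy to check. It adds the certificate of infeasibility that the Fact provides, after C is translated into inequalities as in (a). □

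A recent preprint (OpenAI, 2026) solves mean payoff games of encoding length n in time 2^{O(log² n)}. Given that result, the problems in (a) take quasi-polynomial time for all widths and budgets.

We now show that the factor d for best-first search cannot be improved at all.

**Theorem 4.** *Fix d ≥ 2 and k ≥ 1. For explicit trees of depth at most d and finite features in {0, …, 3d}, it is NP-hard to distinguish two cases: some max-plus function has best-first waste at most k on every instance, or every max-plus function has waste at least dk on some instance.*

*Proof.* A Label Cover instance is a bipartite graph with a map π_e: Λ → Λ for each edge e = (x, y). A labeling satisfies e if π_e sends the label of x to the label of y. For every δ > 0 there is a finite Λ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction δ can (Arora et al., 1998; Raz, 1998). Take δ = 1/d².

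Use a reference weight w₀, a weight w_{x,a} for each vertex and label, and a weight w_{e,a} for each edge and label. For each e = (x, y), impose

w₀ < max_a w_{e,a},

and for each a, impose

w_{e,a} < w_{x,a} and w_{e,a} < w_{y,π_e(a)}.

Each condition becomes a depth-one instance. Its target has the left side as its cost, and dk sibling leaves have the right side. The waste is 0 if the condition holds and dk otherwise.

For each vertex x and each sequence of distinct labels a₁, …, a_d, add an instance of depth d. Its target p_i has cost w_{x,a_i} + 3(d − i), and has k sibling leaves of cost w₀ + 3(d − i).

Suppose that a labeling satisfies all edges. Set w₀ = 0. Set w_{x,a} = 2 if x has label a, and −1 otherwise. Set w_{e,a} = 1 if the first endpoint of e has label a, and −2 otherwise. The depth-one conditions hold. In a depth-d instance, the leaves at depth i cost more than all later targets. By the proof of Lemma 1(c), they are wasted only if a_i is the label of x. So the waste is at most k.

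Conversely, suppose that w has waste below dk everywhere. Give each vertex x the list of labels a with w_{x,a} > w₀. The depth-one conditions give each edge a satisfying pair of labels from its two lists. No list has d labels, since the corresponding instance would waste all dk leaves. Choosing labels at random from the lists satisfies each edge with probability at least 1/(d − 1)² > δ. □

Finally, neither the single target path nor the level assumption can be dropped from Theorem 1(c). With several target paths, consistency means that at least one of them survives.

**Theorem 5.** *Let every node have one finite feature, equal to 0, and let b = 2. Beam consistency is NP-complete (a) with d = 1 and at most two targets per instance, and (b) with d ≤ 2 and one target path per instance.*

*Proof.* Only the order of the weights matters, which gives membership in NP. We reduce from Betweenness, which is NP-complete (Opatrny, 1979). It asks for a linear order in which y lies between x and z for each given triple (x, y, z). Equivalently, it asks for weights with

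w_y < max(w_x, w_z) and min(w_x, w_z) < w_y.

The first condition is a depth-one instance with target cost w_y and competitor costs w_x and w_z. For (a), the second is an instance with targets of costs w_x and w_z and two competitors of cost w_y.

For (b), give the root a target child of cost w₀, a new weight, and two other children of costs w_x and w_y. The child of cost w_y wins a tie between these two, and it has two children, of costs w_z and w_y. The target has one child, the final target, of cost w_z.

Suppose that the first target survives. If w_x < w_y, the final target has no competitor. Otherwise it loses its tie with the non-target of cost w_z, and survives exactly when w_z < w_y. So success implies the second condition. That condition in turn implies success when w₀ is smaller than all other weights. □

Figure 2 collects the results of this section.

| Ranking functions | Problem | Complexity |
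|---|---|---|
| Max-plus, polynomial R | Contour consistency; beam consistency at d = 1 | P |
| Max-plus, polynomial R | Finding consistent weights when level-consistent ones exist | Polynomial time |
| Max-plus, polynomial R | Best-first budgets | Factor d, NP-hard to improve |
| Max-plus, binary features | Contour or level consistency, explicit trees | Equivalent to mean payoff games |
| Max-plus, binary features | Contour consistency | In NP ∩ coNP |
| Any finite rule that is not a maximum | Contour consistency; beam consistency at d = 1 | NP-complete |
| One table | Beam consistency with two targets, or with d ≤ 2 | NP-complete |

*Figure 2.* Complexity of fitting a ranking function to search budgets. Max-plus features are integers.

## 4. Convergence of Online Updates

MaxFit can also be run online. The learner searches each new instance with its current weights and is then shown the target path. A *search error* means that the target fell out of the beam, that the contour waste exceeded k, or that the best-first waste exceeded dk. After an error, Lemma 1 provides a violated cut, and the learner makes one update. In this section the features may be real.

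**Theorem 6.** *On any sequence of instances whose cuts, in the chosen family, are all satisfied with margin γ by one weight vector, online MaxFit with parameter γ makes at most (R/γ + 1)m(m − 1)/2 search errors.*

*Proof.* Take u from Lemma 2(a). By Lemma 3, u ≤ w ≤ 0 at all times, so ‖w‖₁ ≤ γM. Each error increases ‖w‖₁ by at least γ. □

For ambiguous data, this gives convergence at width b′ + 1, however far the b′ competing nodes outrank the target. The guarantee is relative to max-plus functions, whereas Xu and Fern's is relative to linear ones. Unlike theirs, it depends on m. For tables without path costs we have R = 0, and this dependence is optimal within a factor of two.

**Theorem 7.** *Let m ≥ 2 and b = ⌊m/2⌋. Every deterministic learner with beam width b, whatever ranking functions it uses, can be forced to make ⌊m²/4⌋ search errors on depth-one instances that are consistent with a single table of m entries.*

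*Proof.* The adversary keeps b + 1 active entries and runs m − b phases of b rounds each. In every round, the root has one child for each active entry. The learner must discard one child, and the adversary declares that child to be the target.

After b rounds, some active entry has not been a target in the current phase. The adversary retires it and, if another phase remains, activates an unused entry.

Give the retired entries decreasing costs in order of retirement, and give all other entries still lower costs. In each round, the entry retired at the end of that phase is the unique costliest child and is not the target. So this table is consistent with every instance, while the learner makes b(m − b) = ⌊m²/4⌋ errors. □

## 5. Generalization to New Problems

We now draw instances, together with their widths or budgets, independently from a distribution. Assume integer features, take γ = 1/m, and run MaxFit until no cut of the chosen family is violated on the sample. For contour and best-first cuts this is the algorithm of Theorem 1. For level cuts it can be done efficiently on explicit trees by scanning each level.

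**Theorem 8.** *Suppose that some weight vector satisfies all cuts of a random instance with probability one. The weights learned from n instances violate a cut of a new instance with probability at most m/(n + 1), over the sample and the new instance.*

*Conversely, for n ≥ m ≥ 2, every learner fails with probability at least (⌊m/2⌋ − 1)/(8n) on some such distribution with d = 1 and with b = 1 or k = 0.*

*Proof.* The output consists of multiples of 1/m, so it satisfies the sample's cuts with margin 1/m. By Lemma 3, it is the greatest nonpositive vector that does so. In particular, it does not depend on the order of the instances.

Train on n + 1 instances, obtaining w and the set C of Lemma 3. At most m instances contribute to C. Remove any other instance and train again, obtaining u. Since u satisfies C with margin 1/m, we have u ≤ w. Since w satisfies the remaining cuts with that margin, we have w ≤ u. Thus u = w, and u satisfies the removed instance. The upper bound follows by symmetry, as in the leave-one-out argument of Haussler et al. (1994).

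For the lower bound, use s = ⌊m/2⌋ search spaces, each with two leaves and its own two table entries. Fix the target of each space by an independent fair coin. Give s − 1 of the spaces probability 1/n each, and give the last space the remaining probability. Each of the first s − 1 spaces is absent from the sample with probability (1 − 1/n)^n ≥ 1/4. On an absent space, the learner fails with probability at least 1/2. Averaging over the coins gives the claim. □

By Lemma 1, about m/ε solved problems therefore suffice to meet the IDA\* budget, the beam width, or d times the best-first budget on a new problem with probability 1 − ε. This number does not depend on the depth, the branching factor, the budget or R.

For a single table of m values, Sakaue and Oki (2022) obtain pseudo-dimension bounds of O(m log m) for greedy best-first search and O(m² log m) for A\*. Their bounds also cover graph search and unrealizable data, which ours do not.

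## 6. Summary

We determined which fixed finite rules for combining tables can be fitted exactly to IDA\* budgets or to depth-one beams. Maximum rules can, and every other rule leads to an NP-complete problem. For max-plus ranking functions with polynomially bounded integer features and one target path per tree, a single update rule meets IDA\* budgets exactly, achieves the optimal factor d for best-first search, and needs no extra beam width on level-consistent data. For features written in binary, exact IDA\* fitting on explicit trees has the complexity of mean payoff games. Minimizing average search effort and tolerating mislabeled instances are not addressed by these results.
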